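# Static Lightpaths in Multilayer Capacitated Survivable IP Networks: universal topologies and approximation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a fibre of an IP-over-optical network is cut, every lightpath through it is lost, and traffic can be rerouted only at the routers. We bound the throughput that this costs, for undirected networks with splittable traffic. If lightpath capacities are divisible, every network on $n$ switches admits one fixed system of lightpaths, within the fibre capacities, with the following property. After the failure of any $k$ fibres, every traffic matrix that the remaining fibres can carry is carried by the remaining lightpaths, up to a factor $O((k+1)2^k\log^2 n)$. The system depends on neither the traffic nor $k$. A factor $\Omega(2^k\log n)$ is unavoidable for $k\ge1$, even in planar networks. For one given traffic matrix that survives every single failure, a factor $O(\log n)$ suffices. We then consider choosing the IP links, their optical routes and their integer capacities together, with additive fibre and port costs and no limit on the number of lightpaths in a fibre. We give randomized approximation algorithms of ratio $O(\log^2 n)$ for single failures and $O(k2^k\log^3 n)$ for any fixed number $k$ of failures.

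**Keywords:** IP-over-optical network, survivability, capacities, flow sparsifier, cycle space, approximation algorithm.

## 1 Introduction

A backbone network is built in two layers. The optical layer consists of switches and fibres. The IP layer consists of routers, and each of its links is a lightpath, that is, a path of fibres. Traffic can change lightpath only at a router where both lightpaths end. A single cut may therefore destroy many IP links, and it also makes useless the capacity they occupy on intact fibres.

An ideal network would redirect any amount of traffic at any switch after each failure. It is natural to ask how far a network with fixed lightpaths must fall behind this ideal, and how its lightpaths should be chosen.

Borne, Gourdin, Klopfenstein and Mahjoub [4] study the Multilayer Capacitated Survivable IP Network Design problem (MCSIPND). There the optical route of each possible IP link is given, and capacities must be installed so that the demands can be routed after any single fibre failure. They develop valid inequalities and exact algorithms, and propose the simultaneous treatment of both layers as a direction for research. The present paper follows that direction.

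Several aspects of the question have been studied. Modiano and Narula-Tam [20] show that it is NP-complete to route a given IP topology so that it stays connected after any single failure. Cohen and Nakibly [7] select and route lightpaths to maximize restorable throughput, including when the traffic is unknown. Gossels et al. [11] design backbones whose lightpaths can be rearranged. Approximation guarantees are known for grooming without failures [2] and for dedicated protection in a single layer [1].

The closest theoretical results concern vertex flow sparsifiers, introduced by Moitra [21] and Leighton and Moitra [15]. In the present language, a network with $r$ routers has a system of lightpaths that carries every feasible traffic matrix up to a factor $O(\log r/\log\log r)$, and up to a constant factor if the network is planar [5, 9, 19]. These results assume that nothing fails. We are not aware of an earlier version that tolerates even one failure, or of a polylogarithmic approximation for joint capacitated survivable design.

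We prove the following results. Throughout, networks are undirected, traffic is splittable, and only fibres fail. The first three results allow lightpaths of arbitrary real capacity.

1. There exists a single system of lightpaths that is within a factor $O((k+1)2^k\log^2 n)$ of the ideal network, simultaneously for every $k$, every failure of $k$ fibres and every traffic matrix (Theorem 4.2).
2. Some planar networks with $r$ routers require a factor $2^{k-1}\log_2 r$ (Theorem 4.4). Thus the exponential base is optimal, and one failure already forces a logarithmic loss on trees.
3. For a given traffic matrix that survives every single failure, a factor $O(\log n)$ suffices (Theorem 4.3).
4. The joint design problem of Section 2.1, with integer capacities and no wavelength limits, has a randomized approximation of ratio $O(\log^2 n)$ for $k=1$ and $O(k2^k\log^3 n)$ for fixed $k$ (Theorem 5.4).

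The starting observation is simple. Choose uniformly an edge set that has even degree at every switch without a router. It splits into edge-disjoint lightpaths and cycles, and it avoids any $k$ given fibres with probability at least $2^{-k}$. We extend this to capacities by taking random sums modulo 2 at every capacity scale.

Random elements of the cycle space were used to detect small cuts by Pritchard and Thurimella [23], and for fault-tolerant labels by Dory and Parter [8]. We also use the trees of Räcke [24], which Chen et al. [6] applied to survivable design. Our integer rounding uses splitting-off as in Goemans and Bertsimas [10] and a cut-counting argument in the manner of Karger [14].

Section 2 defines the problem. Section 3 introduces parity covers, and Section 4 turns them into lightpaths and proves the lower bound. Section 5 gives the approximation algorithm. Section 6 lists the questions left open.

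## 2 The Joint Multilayer Capacitated Survivable Design Problem

### 2.1 The problem

The optical network is a simple graph $G=(V,E)$ with $n$ nodes. Routers are placed at the nodes of a set $T\subseteq V$. A *lightpath* is a path of $G$ whose two distinct ends are in $T$. It may pass through other nodes of $T$ without stopping.

A *virtual topology* $x$ gives a capacity $x_P\ge0$ to each lightpath $P$. Its *load* on a fibre $e$ is $\ell_x(e)=\sum_{P\ni e}x_P$. For $F\subseteq E$, let $x-F$ be the graph on $T$ that has an edge of capacity $x_P$ between the ends of each lightpath $P$ disjoint from $F$.

A *traffic matrix* $D$ gives a demand $D(ab)\ge0$ to each unordered pair of routers. It is *routable* in a capacitated graph if a fractional multicommodity flow satisfies it. Given fibre capacities $c$, the ideal network carries $D$ after the failure $F$ when $D$ is routable in $G-F$. The two-layer network carries it when $D$ is routable in $x-F$.

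In the *joint design problem* we are given $G$, $T$, $D$, an integer $k\ge1$, fibre costs $\kappa_e\ge0$ and port costs $p_v\ge0$ for $v\in T$. One unit of capacity on a lightpath $P$ from $u$ to $v$ costs $\kappa(P)+p_u+p_v$. We seek an integer virtual topology $y$ of minimum cost such that $D$ is routable in $y-F$ whenever $|F|\le k$. Its cost is denoted by $\mathrm{OPT}$.

### 2.2 Definitions and notation

Sets are added modulo 2, so edge sets form a vector space over $GF(2)$. For $J\subseteq E$, let $\partial J$ be the set of nodes of odd degree in $J$. The map $\partial$ is linear. The cut defined by $S\subseteq V$ is $\delta(S)$. For $A\subseteq T$, let $D(A)$ be the total demand with exactly one end in $A$.

We work with a partition of $T$ into *classes*, and consider only traffic matrices whose positive demands lie within classes. In Section 4 there is one class. Put

$$Z=\{J\subseteq E:\ \partial J\subseteq T \text{ and } \partial J \text{ meets each class in an even number of nodes}\}.$$

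This is the cycle space of the multigraph obtained by shrinking each class to one node. Every $J\in Z$ is an edge-disjoint union of cycles and of lightpaths that pair up the nodes of $\partial J$. We fix such a decomposition and write $\mathcal P(J)$ for its set of lightpaths.

A *seminorm* on $Z$ is a function $N\ge0$ with $N(\emptyset)=0$ and $N(J+J')\le N(J)+N(J')$.

For a semimetric $d$ on $T$, let $d(P)$ be the distance between the ends of $P$. By linear programming duality [22], $D$ is routable in $x-F$ if and only if, for every semimetric $d$,

$$\sum_{P\cap F=\emptyset}x_P\,d(P)\ \ge\ \sum_{ab}D(ab)\,d(a,b). \tag{1}$$

### 2.3 A single-layer relaxation

Form $G^+$ from $G$ by attaching to each $t\in T$ a new node $t^+$, through a *port edge* of cost $p_t$. Move the router and its demands to $t^+$. Port edges never fail. Lightpaths of $G^+$ correspond to lightpaths of $G$, and their cost is the sum of their edge costs.

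Let $\mathrm{OPT}_0$ be the minimum cost of integer capacities on $G^+$ for which $D$ is routable in $G^+-F$ for all $F\subseteq E$ with $|F|\le k$. This is the cost of the ideal network. The loads of any feasible $y$ are such capacities, so $\mathrm{OPT}_0\le\mathrm{OPT}$.

For fixed $k$, dropping integrality gives a linear program of polynomial size. We call it (LP).

## 3 Parity covers

A *weighted family* $(\mathcal C,w)$ is a finite list of elements of $Z$ with positive weights. Its load on $e$ is $\ell_w(e)=\sum_{C\ni e}w_C$. We say that it *covers* $(D,F)$ if every seminorm $N$ on $Z$ satisfies

$$\sum_{C\in\mathcal C}w_C\,N(C)\ \ge\ \sum_{ab:\,D(ab)>0}D(ab)\,\min\{N(J):\ J\cap F=\emptyset,\ \partial J=\{a,b\}\}. \tag{2}$$

The members of $\mathcal C$ need not avoid $F$. We construct two families with this property.

### 3.1 A cover for all failures

We use the following result. Parallel edges are handled by merging them and sharing their use in proportion to capacity.

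**Theorem 3.1** (Räcke [24]; see also [26, Chapter 15]). *Let $H$ be a connected multigraph on at most $n$ nodes with positive capacities $c$. One can compute in polynomial time a probability distribution on trees $\Theta$ with node set $V(H)$, each tree edge $a$ being given a path $P_a$ of $H$ between its ends, such that for every edge $g$ of $H$,*

$$\mathbb E\sum_{a\in\Theta:\ g\in P_a}c(\delta(S_a))\le O(\log n)\,c_g .$$

*Here $S_a$ is one of the two components of $\Theta-a$.*

By Carathéodory's theorem, $|E(H)|+1$ trees suffice.

**Lemma 3.2.** *Given capacities $c$, one can compute in polynomial time a weighted family with at most $|E|(|E|+1)$ members and load $O(\log n)\,c$ that covers every pair $(D,F)$ for which $D$ is routable in $G-F$.*

**Proof.** Delete the edges of capacity zero and shrink the classes. The components of the resulting multigraph $H$ can be treated separately, so suppose that it is connected.

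For a tree $\Theta$ of Theorem 3.1 and an edge $e$, put

$$\Pi_\Theta(e)=\{e\}+\sum_{a\in\Theta:\ e\in\delta(S_a)}P_a .$$

The sum runs over the tree path between the ends of $e$. Hence $\Pi_\Theta(e)\in Z$. Every $J\in Z$ meets every cut of $H$ in an even number of edges, so

$$\sum_{e\in J}\Pi_\Theta(e)=J. \tag{3}$$

Take all the sets $\Pi_\Theta(e)$, with weights $\Pr[\Theta]\,c_e$. By Theorem 3.1, the load on $g$ is at most $c_g+O(\log n)c_g$.

Now let $D$ be routed in $G-F$ on paths $Q$ with values $f_Q$. Each $Q$ belongs to $Z$. By (3) and the capacity constraints, every seminorm $N$ satisfies

$$\sum_Qf_QN(Q)\le\sum_Qf_Q\sum_{e\in Q}N(\Pi_\Theta(e))\le\sum_ec_eN(\Pi_\Theta(e)).$$

The left side is at least the right side of (2). Averaging over $\Theta$ completes the proof. □

### 3.2 A cover for single failures

When the traffic is known and one fibre fails, the logarithm can be avoided. We use Seymour's theorem [25]: a vector $z\in\mathbb R_+^E$ is a nonnegative combination of cycles if and only if

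$$z_g\le z(\delta(S)\setminus\{g\})\qquad\text{for all } S\subseteq V,\ g\in\delta(S). \tag{4}$$

These inequalities can be separated by minimum cut computations. A decomposition into at most $|E|$ cycles can therefore be found in polynomial time [12].

**Lemma 3.3.** *Let $E_0\subseteq E$. Suppose that, with capacities $c$, the matrix $D$ is routable in $G$ and in $G-e$ for every $e\in E_0$. One can compute in polynomial time a weighted family with $n^{O(1)}$ members and load at most $3c$ that covers $(D,\emptyset)$ and $(D,\{e\})$ for every $e\in E_0$.*

**Proof.** Route $D$ in $G$ on $n^{O(1)}$ paths $Q$ with values $f_Q$. Let $f(e)\le c_e$ be the total flow on $e$. Put $\omega_e=f(e)$ for $e\in E_0$, and $\omega_e=0$ otherwise. Consider the system

$$\omega\le z\le2c,\qquad z(\delta(S)\setminus\{e\})\ge\omega_e\quad\text{for all } S\subseteq V,\ e\in\delta(S). \tag{5}$$

The vector $c+f$ satisfies (5). Indeed, let $e\in E_0\cap\delta(S)$. The paths through $e$ whose ends are separated by $S$ have total value at most $c(\delta(S)\setminus\{e\})$, since $D$ is routable in $G-e$. Every other path through $e$ crosses the cut a second time, so these paths have total value at most $f(\delta(S)\setminus\{e\})$.

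Let $z$ minimize $z(E)$ subject to (5). It can be computed in polynomial time, again by minimum cut separation. We claim that $z$ satisfies (4).

Suppose that $z_g>\sigma=z(\delta(S)\setminus\{g\})$ for some $g\in\delta(S)$, and lower $z_g$ to $\sigma$. We have $\sigma\ge\omega_g$, and the cut constraints with $e=g$ are unchanged. For $e=uv\ne g$, the cut constraints say that $G-e$ carries a $u$–$v$ flow of value $\omega_e$ within $z$. Take such a flow on simple paths.

- If $e\in\delta(S)$, its whole value is $\omega_e\le z_e\le\sigma$.
- If $e\notin\delta(S)$, each of its paths through $g$ uses another edge of $\delta(S)$.

In both cases it sends at most $\sigma$ through $g$. So the lowered vector still satisfies (5), a contradiction.

Decompose $z$ into weighted cycles. The family consists of these cycles and of the paths $Q$ with weights $f_Q$. Its load is $z+f\le3c$.

Inequality (2) is clear for $F=\emptyset$, and for $F=\{e\}$ with $f(e)=0$. For any other $e\in E_0$, let $C^*$ minimize $N$ among the cycles of the family through $e$. If $e\in Q$, then $Q+C^*$ avoids $e$, has the same odd nodes as $Q$, and satisfies $N(Q+C^*)\le N(Q)+N(C^*)$. Hence the right side of (2) is at most

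$$\sum_Qf_QN(Q)+f(e)N(C^*).$$

The cycles through $e$ have total weight $z_e\ge f(e)$, so (2) holds. □

## 4 Universal virtual topologies

### 4.1 From parity covers to lightpaths

Let $(\mathcal C,w)$ be a weighted family with $M\ge1$ members. Give each member $C$ an independent Poisson clock of rate $w_C$. For $t>0$, let

$$X_t=\{C\in\mathcal C:\ w_Ct\ge1/M\ \text{ and the clock of } C \text{ has rung by time } t\}.$$

Let $J_t$ be the sum of a uniformly random subset of $X_t$. Given $X_t$, it is uniform on the linear span of $X_t$. Define

$$x_P=\int_0^\infty\Pr[P\in\mathcal P(J_t)]\,\frac{dt}{t^2}. \tag{6}$$

This topology depends only on the weighted family.

**Theorem 4.1.** *The topology (6) satisfies $\ell_x\le(1+\ln M)\,\ell_w$. If $(\mathcal C,w)$ covers $(D,F)$ and $|F|=k$, then $D/((k+1)2^{k+5})$ is routable in $x-F$.*

**Proof.** The lightpaths of $\mathcal P(J_t)$ are edge-disjoint, and an edge can be in $J_t$ only if it is in a member of $X_t$. Hence

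$$\ell_x(g)\le\sum_{C\ni g}\int_{1/(Mw_C)}^\infty\min\{1,w_Ct\}\,\frac{dt}{t^2}=(1+\ln M)\sum_{C\ni g}w_C .$$

For the second statement we verify (1). Fix a semimetric $d$ on $T$, and write $D(d)=\sum_{ab}D(ab)d(a,b)$.

For an even set $Y\subseteq T$, let $\|Y\|$ be the minimum $d$-length of a perfect matching on $Y$. The union of perfect matchings on $Y$ and on $Y'$ contains edge-disjoint paths that pair up $Y+Y'$. So $\|Y+Y'\|\le\|Y\|+\|Y'\|$. Put

$$\Delta(t)=\max\{\|\partial J\|:\ J\in\operatorname{span}X_t,\ J\cap F=\emptyset\}.$$

*Step 1: the surviving lightpaths.* Given $X_t$, the elements of its span that avoid $F$ form a subspace $K$ of codimension at most $k$. Thus $J_t\in K$ with probability at least $2^{-k}$.

Let $J^*\in K$ attain $\Delta(t)$. For every $J\in K$ we have $\|\partial J\|+\|\partial(J+J^*)\|\ge\Delta(t)$. So the average of $\|\partial J\|$ over $K$ is at least $\Delta(t)/2$.

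When $J\in K$, all lightpaths of $\mathcal P(J)$ survive, and their ends form a perfect matching on $\partial J$. Therefore

$$\sum_{P\cap F=\emptyset}x_Pd(P)\ \ge\ 2^{-k-1}\int_0^\infty\mathbb E\,\Delta(t)\,\frac{dt}{t^2}. \tag{7}$$

*Step 2: a random basis.* We use the clocks to select members $B_1,B_2,\dots$ at times $0=\theta_0<\theta_1<\cdots$. This selection serves only in the analysis. Once $B_1,\dots,B_i$ are chosen, put

$$\mathcal U_i=\{C\in\mathcal C:\ C\cap F\notin\operatorname{span}(B_1\cap F,\dots,B_i\cap F)\},$$

$$\mathcal U_i^*=\{C\in\mathcal U_i:\ w_C\ge w(\mathcal U_i)/(2M)\}.$$

Then $w(\mathcal U_i^*)\ge w(\mathcal U_i)/2$. If $\mathcal U_i$ is not empty, let $\theta_{i+1}$ be the first time after $\theta_i$ at which a clock of $\mathcal U_i^*$ rings, and let $B_{i+1}$ be its owner.

The sets $B_i\cap F$ are linearly independent. The process thus stops with a sequence $B=(B_1,\dots,B_q)$, where $q\le k$ and $\mathcal U_q=\emptyset$. Among competing exponential clocks, the winner is independent of the winning time. So, conditionally on $B$, the increment $\theta_{i+1}-\theta_i$ is exponential with rate $w(\mathcal U_i^*)$.

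Choose, as a function of $B$, a linear map $L:GF(2)^F\to Z$ with $L(B_i\cap F)=B_i$ for all $i$. Then

$$N(J)=\|\partial(J+L(J\cap F))\|$$

is a seminorm on $Z$. If $J$ avoids $F$ and $\partial J=\{a,b\}$, then $N(J)=d(a,b)$. Inequality (2) gives, for every outcome $B$,

$$\sum_Cw_CN(C)\ge D(d). \tag{8}$$

*Step 3: the time at which a large element appears.* Condition on $B$ and fix $\sigma>0$. Let $\mathcal Y=\{C\in\mathcal C:N(C)>\sigma\}$ and $W=w(\mathcal Y)$. We show that

$$\int_0^\infty\Pr[\Delta(t)>\sigma\mid B]\,\frac{dt}{t^2}\ \ge\ \frac{W}{16(k+1)}. \tag{9}$$

We may assume $W>0$. Let $i$ be the first index with $w(\mathcal U_i)<W/2$. For $j<i$ we have $w(\mathcal U_j^*)\ge W/4$ and $w_{B_{j+1}}\ge W/(4M)$. In particular, $\mathbb E[\theta_i\mid B]\le4i/W$.

The set

$$\mathcal Y^*=\{C\in\mathcal Y\setminus\mathcal U_i:\ w_C\ge W/(4M)\}$$

has weight at least $W-W/2-W/4=W/4$. Let $\zeta$ be the first time after $\theta_i$ at which a clock of $\mathcal Y^*$ rings, and let $C$ be its owner.

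For the fixed value of $B$, both $i$ and $\mathcal Y^*$ are determined. After $\theta_i$, the selection of $B_{i+1},\dots,B_q$ involves only clocks of $\mathcal U_i$, which is disjoint from $\mathcal Y^*$. By the strong Markov property, the clocks of $\mathcal Y^*$ after $\theta_i$ keep their Poisson law under the conditioning. It follows that

$$\mathbb E[\zeta\mid B]\le4(i+1)/W\le4(k+1)/W.$$

Put $t_0=8(k+1)/W$. By Markov's inequality, $\zeta\le t_0$ with conditional probability at least $1/2$.

Suppose that $\zeta\le t_0$ and let $t\ge t_0$. The members $B_1,\dots,B_i,C$ have weight at least $W/(4M)\ge1/(Mt)$, and their clocks have rung. So they belong to $X_t$. As $C\notin\mathcal U_i$, the element $L(C\cap F)$ is a sum of some of $B_1,\dots,B_i$, and it agrees with $C$ on $F$. Hence $C+L(C\cap F)$ lies in the span of $X_t$ and avoids $F$. This gives $\Delta(t)\ge N(C)>\sigma$.

The left side of (9) is therefore at least $1/(2t_0)$, which proves (9).

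Integrate (9) over $\sigma$. The integral of $W$ is $\sum_Cw_CN(C)$. Using (8) and then averaging over $B$, we obtain

$$\int_0^\infty\mathbb E\,\Delta(t)\,\frac{dt}{t^2}\ge\frac{D(d)}{16(k+1)} .$$

Together with (7), this is (1) for the matrix $D/((k+1)2^{k+5})$. □

### 4.2 Upper bounds

**Theorem 4.2.** *For every network $G$ on $n$ nodes, with fibre capacities $c$ and routers $T$, there is a virtual topology $x$ with $\ell_x\le c$ and the following property. For every $F\subseteq E$ and every traffic matrix $D$ routable in $G-F$, the matrix $D/\alpha$ is routable in $x-F$, where*

$$\alpha=O\big((|F|+1)\,2^{|F|}\log^2n\big).$$

**Proof.** Take $T$ as the only class and apply Theorem 4.1 to the family of Lemma 3.2. The resulting topology has load $O(\log^2n)\,c$. Divide it by this factor. □

Limits on the total capacity ending at each router can be included by applying the theorem to $G^+$.

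**Theorem 4.3.** *Suppose that, with capacities $c$, a given matrix $D$ is routable in $G-e$ for every $e\in E$. There is a virtual topology $x$ with $\ell_x\le c$ such that $D/\alpha$ is routable in $x-\{e\}$ for every $e\in E$, where $\alpha=O(\log n)$.*

**Proof.** Apply Theorem 4.1 to the family of Lemma 3.3 with $E_0=E$, and divide by $3(1+\ln M)$. □

### 4.3 A lower bound

**Theorem 4.4.** *Let $k,h\ge1$ and $r=2^h$. There is a planar network with $r$ routers, fewer than $4kr$ nodes and capacities $c$, for which the following holds. Suppose that $\ell_x\le c$, and that $D/\alpha$ is routable in $x-F$ whenever $|F|\le k$ and $D$ is routable in $G-F$. Then*

$$\alpha\ge2^{k-1}\log_2r.$$

*For $k=1$ the network is a tree.*

**Proof.** Start with a complete binary tree of height $h$ whose leaves are the routers. Replace the edge from each node $v$ to its parent by a *chain*: one edge at $v$, followed by $k-1$ triangles in series. Each triangle can be traversed on its side of length one or on its side of length two. If $v$ has height $j$, every edge of its chain has capacity $2^j$.

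Let $v$ be a node of height $j\ge1$, with children $v'$ and $v''$. Let $\pi$ be one of the $2^{k-1}$ ways to traverse the chain of $v'$. Let $F$ contain one edge from the side not used by $\pi$ in each triangle of this chain. Unless $v$ is the root, add to $F$ the first edge of the chain of $v$. Then $|F|\le k$.

Let $D$ consist of unit demands on a perfect matching between the leaves below $v'$ and the leaves below $v''$. It is routable in $G-F$.

A surviving lightpath with exactly one end below $v'$ must follow $\pi$ and end below $v''$. Thus the lightpaths that join these two sets of leaves and follow $\pi$ have total capacity at least $2^{j-1}/\alpha$.

Different pairs $(v,\pi)$ give disjoint sets of lightpaths. There are $r/2^j$ nodes of height $j$, so

$$\sum_Px_P\ge\frac{2^{k-1}hr}{2\alpha}.$$

Every lightpath uses two of the $r$ unit-capacity edges at the leaves. Hence $\sum_Px_P\le r/2$, and the bound follows. □

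For $r\ge k$ this bound is $\Omega(2^k\log n)$. Theorem 4.2 is then optimal up to a factor $O(k\log n)$.

## 5 Approximation algorithm

We return to the joint design problem and work in $G^+$. Failure sets contain only fibres. Routers without demand are treated as ordinary switches, which does not change $\mathrm{OPT}_0$. The classes are the connected components of the graph of positive demands.

We assume that there is a positive demand, and that the ends of every positive demand are $(k+1)$-edge-connected in $G$. The latter condition is necessary for feasibility. In particular, $n\ge k+2$.

### 5.1 Backbone

Cuts with little demand are handled by a system of lightpaths that only ensures connectivity.

**Lemma 5.1.** *One can compute in polynomial time a multiset $\mathcal B$ of at most $n^2$ lightpaths, of cost at most $(2k+2)\mathrm{OPT}_0$, such that each class lies in one component of $\mathcal B-F$ whenever $|F|\le k$.*

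**Proof.** Consider an optimal ideal network. Its fibres contain $k+1$ edge-disjoint paths for each demand pair, and it buys every port edge at least once. Jain's 2-approximation for edge-connectivity requirements [13] gives a subgraph $H$ of $G$ with $k+1$ edge-disjoint paths for each demand pair, of cost at most twice the fibre cost of that network.

Take two copies of each edge of $H$ and $2k+2$ copies of each port edge. This multigraph has even degrees and costs at most $(2k+2)\mathrm{OPT}_0$. Each demand pair is $(2k+2)$-edge-connected in it.

By Mader's theorem [18], a node of even degree incident with no cut-edge can be split off completely, in polynomial time, without reducing the edge-connectivity between other nodes. A graph with even degrees has no cut-edge, and splitting off keeps the degrees even. We can therefore split off every node of $V$, discarding loops.

At most $(k+1)|T|\le n^2$ edges remain, all between routers. Each represents a walk of $G^+$, which we shorten to a lightpath. A fibre lies in at most two of these lightpaths. Hence $k$ failures remove at most $2k$ edges, and every demand pair stays connected. □

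### 5.2 Sampling

Let $c$ be an optimal solution of (LP). Let $(\mathcal C,w)$ be the family given by Lemma 3.2 if $k\ge2$, and by Lemma 3.3 with $E_0=E$ if $k=1$. It covers $(D,F)$ whenever $|F|\le k$. It has $M=n^{O(1)}$ members and load at most $\beta c$, where $\beta=O(\log n)$ in general and $\beta=3$ for $k=1$.

To keep probabilities rational, we now form $X_t$ by including each $C$ with $w_Ct\ge1/M$ independently with probability $\min\{1,w_Ct\}$. As before, $J_t$ is uniform on the span of $X_t$.

We say that $J\in Z$ *serves* $(A,F)$ if $J\cap F=\emptyset$ and $|\partial J\cap A|$ is odd. In that case $\mathcal P(J)$ contains a surviving lightpath with exactly one end in $A$.

**Lemma 5.2.** *Let $|F|\le k$, $D(A)>0$ and $t\ge(k+2)/D(A)$. Then $J_t$ serves $(A,F)$ with probability at least $2^{-k-2}$.*

**Proof.** For $F'\subseteq F$, let $\psi_{F'}(J)\in\{0,1\}$ be the parity of $|\partial J\cap A|+|J\cap F'|$. This is a seminorm. By (2), the members with $\psi_{F'}(C)=1$ have total weight at least $D(A)$.

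The members with $w_Ct<1/M$ have total weight less than $1/t$. So $\psi_{F'}$ vanishes on $X_t$ with probability at most $e^{1-tD(A)}\le e^{-k-1}$. With probability at least $1-2^ke^{-k-1}\ge1/2$, none of the functions $\psi_{F'}$ vanishes on $X_t$.

Suppose that this happens. On the span of $X_t$, the parity of $|\partial J\cap A|$ is then not a linear combination of the coordinates in $F$. It is therefore nonzero on the subspace where these coordinates vanish. That subspace has codimension at most $k$, and half of its elements serve $(A,F)$. □

### 5.3 The algorithm

Put $\Lambda=\lceil8(k+3)\ln n\rceil$, and let $\tau_0$ be the least power of two that is at least $2(n+\Lambda)$.

**Algorithm 1**

1. Install $\Lambda$ copies of $\mathcal B$.
2. For each power of two $\tau$ between $1$ and the total demand, put $\tau'=\min\{\tau,\tau_0\}$. Draw $2^{k+4}\tau'$ independent copies $J$ of $J_{(k+2)/\tau}$. For each of them, install $\tau/\tau'$ units on every lightpath of $\mathcal P(J)$.
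3. Return the resulting integer topology $y'$.

**Lemma 5.3.** *With probability at least $1/2$, for all $A\subseteq T$ and all $F$ with $|F|\le k$, the cut defined by $A$ in $y'-F$ has capacity at least $D(A)$.*

**Proof.** See the Appendix. □

**Theorem 5.4.** *For every fixed $k\ge1$, a randomized algorithm with expected polynomial running time returns a feasible solution of the joint design problem of expected cost*

$$O(k2^k\log^3n)\,\mathrm{OPT}_0.$$

*For $k=1$ the expected cost is $O(\log^2n)\,\mathrm{OPT}_0$.*

**Proof.** We first bound the cost of $y'$. Fix $C\in\mathcal C$ and put $u=(k+2)w_C$. At scale $\tau$, the member $C$ is sampled with probability at most $\min\{1,u/\tau\}$, and never when $\tau>Mu$. Summing over powers of two gives

$$\sum_\tau\tau\Pr[C\in X_{(k+2)/\tau}]\le u\,(3+\log_2M).$$

The cost of $\mathcal P(J_t)$ is at most the total cost of the members of $X_t$. Moreover, $\sum_Cw_C\,\mathrm{cost}(C)\le\beta\,\mathrm{OPT}_0$. With Lemma 5.1, the expected cost of $y'$ is at most

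$$\big(2^{k+4}(k+2)(3+\log_2M)\beta+(2k+2)\Lambda\big)\mathrm{OPT}_0=O(k2^k\beta\log n)\,\mathrm{OPT}_0 .$$

If every cut of an undirected graph on at most $n$ nodes has capacity at least its demand, then multiplying the capacities by $O(\log n)$ makes the demands routable [3, 17]. Let $y$ be $y'$ multiplied by such an integer factor. By Lemma 5.3, $y$ is feasible with probability at least $1/2$.

For fixed $k$, feasibility can be tested by polynomially many linear programs. We repeat until the test succeeds, which at most doubles the expected cost. The number of scales and the number of samples at each scale are polynomial in the input size. □

The model of [4] has directed demands, equal capacities in both directions, and two facilities of 2.5 and 10 Gbit/s. Theorem 5.4 applies, with a constant loss, to the joint version of its variant with multiple links, provided that the cost of each facility is a fixed multiple of the lightpath cost. Adding the demands in opposite directions loses a factor of at most 2. Using only the cheaper facility loses a factor of at most 4.

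## 6 Concluding remarks

For any fixed number of fibre failures, restoration at the IP layer over well-chosen static lightpaths is within a polylogarithmic factor of unrestricted rerouting at every switch. With divisible capacities, one choice of lightpaths works for all traffic matrices and all failures. The same construction gives approximation algorithms for designing both layers together.

The proofs rely on the freedom to choose the optical routes. They give no guarantee for the problem of [4] with prescribed routes, and they do not cover wavelength assignment or unsplittable traffic.

Three questions remain open.

- For fixed $k\ge1$, the best factor in Theorem 4.2 lies between $\log n$ and $\log^2n$. What is its exact order?
- Theorem 4.4 uses traffic that varies with the failure. For one matrix that survives all failures of size $k$, is the loss polynomial in $k$, and is it constant for $k=1$?
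- A failed switch can be treated as the failure of its incident fibres, but the resulting factor is exponential in its degree. Can this dependence be removed?

## Appendix: Proof of Lemma 5.3

**Proof.** Fix $A$ and $F$ with $D(A)>0$. Let $b$ be the number of lightpaths of $\mathcal B-F$ with exactly one end in $A$. By Lemma 5.1, $b\ge1$. If $D(A)\le\Lambda b$, the copies of $\mathcal B$ already provide the required capacity.

Suppose then that $D(A)>\Lambda b$. Let $\tau$ be the power of two with $\tau\le D(A)<2\tau$. It is one of the scales used in Algorithm 1. Call $(A,F)$ *bad* if fewer than $2\tau'$ samples of this scale serve it. If it is not bad, these samples put capacity at least $2\tau>D(A)$ across the cut.

By Lemma 5.2, the expected number of serving samples is at least $4\tau'$. The Chernoff bound [16] gives

$$\Pr[(A,F)\text{ is bad}]\le e^{-\tau'/2}.$$

There are at most $n^{2k}$ failure sets. We distinguish two cases.

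*Case 1: $\tau\ge\tau_0$.* There are at most $2^n$ sets $A$. The probability that some pair of this kind is bad is at most

$$2^nn^{2k}e^{-n-\Lambda}\le n^{-4}.$$

*Case 2: $\tau<\tau_0$.* Here $\tau'=\tau>D(A)/2>\Lambda b/2$. So $(A,F)$ is bad with probability at most $e^{-\Lambda b/4}\le n^{-2(k+3)b}$.

Fix $F$. Suppose that two sets $A$ and $A'$ are crossed by the same lightpaths of $\mathcal B-F$. Then $A+A'$ is a union of components of $\mathcal B-F$, and hence a union of classes. It follows that $D(A)=D(A')$. Also, every $J\in Z$ has $|\partial J\cap A|\equiv|\partial J\cap A'|\pmod2$. So $(A,F)$ is bad exactly when $(A',F)$ is bad.

For each $F$ and $b$, there are thus at most $|\mathcal B|^b\le n^{2b}$ distinct events to consider. The probability that some pair of this kind is bad is at most

$$n^{2k}\sum_{b\ge1}n^{2b}\,n^{-2(k+3)b}\le2n^{-4}.$$

The two cases together have probability at most $3n^{-4}$, which is less than $1/2$ since $n\ge3$. □
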